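# The Price of Non-Convexity in Safe Linear Bandits with Deep Tanh Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are a main reason to study safe linear bandits in non-convex feature spaces. The known regret bound for such spaces, however, assumes that every feature vector has a short safe copy on its own ray. We determine the price of dropping this assumption when the features come from a tanh network of depth $\ell$, unrestricted width, and row $\ell_1$-norms at most $W$. Actions lie in a star-shaped subset of the unit cube, $\tau$ is the safety threshold, and $\iota\le\tau$ is a local margin at the optimum. The learner must be safe whether or not that margin is present. Let $T^*$ be the last horizon at which minimax regret, on the worst such network, is linear up to a logarithm. For fixed $\ell$, $W$ and feature dimension $d\ge3$, we prove that as $\tau\to0$,

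$$\log T^*\sim\frac{2\log(1/\tau)\log(1/\iota)}{\log\coth\big(\pi/(4s_\ell)\big)},\qquad s_1=\frac{\pi}{2W},\quad s_{j+1}=\frac{\arctan s_j}{W}.$$

Hence no sublinear guarantee polynomial in $1/\tau$ and $1/\iota$ is possible. For fixed $W>1$, $d\ge 3$ and small fixed $\tau,\iota$, we prove $\log\log T^*=\Theta(W^\ell)$, so the price is triply exponential in depth. That lower bound uses very wide networks. For $W\ge4$, width four already forces a doubly exponential price. All lower bounds use three features and the action set $[0,1]$.

## 1 Introduction

In a safe linear bandit, reward and cost are unknown linear functions of known features, and the cost must stay below a threshold $\tau$ in every round. If the feature set is star-convex, the learner can move gradually toward the optimum and obtain regret $\tilde O(d\sqrt T/\tau)$ (Pacchiano et al., 2024).

The paper *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces*, cited here as [NCS], replaces star-convexity by a Local Point Assumption with two parts. The *ray condition* gives each feature vector a rescaled copy whose length lies in $[\epsilon,\tau/\sqrt d]$. The *optimum condition* gives room $\iota$ near the best safe action. Under both, the regret is $\tilde O(d\sqrt T)$ times a polynomial in $1/\epsilon$, $1/\iota$ and $1/\tau$.

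[NCS] motivates this model by deep networks with ReLU, sigmoid and tanh activations. A network, though, bends a segment of actions into a curve, and the curve need not meet any ray twice. What a network does provide is a safe neighbourhood of the initial *action*. **Can that neighbourhood stand in for the ray condition, and at what price?**

For ReLU it cannot (Remark 2). For tanh it can, because the cost is analytic and can be extrapolated across unsafe actions. The price then depends on how flat a network can be near the initial action while remaining large at the optimum. We solve this problem to leading exponential order at every depth.

**Our contribution.** Throughout, networks have row $\ell_1$-norms at most $W$ and lower bounds are for the worst network.

**1.** We give a safe algorithm for all tanh networks on star-shaped action sets. It needs only the optimum condition, and its guarantee does not depend on the width (Theorem 1).

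**2.** We prove a lower bound against all safe algorithms (Theorem 2). At fixed depth and dimension, the two bounds identify $\log T^*$ as $\tau\to0$, including its leading constant (Theorem 3a). Width $O(\log(1/\iota))$ suffices for this lower bound.

**3.** For $W>1$ and small fixed $\tau,\iota$, the price is triply exponential in depth when width is unrestricted (Theorem 3b). For $W\ge4$ it is at least doubly exponential at width four (Theorem 4).

The main new step concerns the chain $x\mapsto\tanh(W\tanh(W\cdots\tanh(Wx)))$. Its derivative has a positive Fourier transform, bounded below through its first complex pole. As a result, linear combinations of shifted chains are asymptotically as hard to extrapolate as any network of the same depth.

**Related works.** Convex and star-convex safe bandits were studied by Amani et al. (2019), Moradipari et al. (2021), Pacchiano et al. (2021, 2024) and Hutchinson et al. (2024). The lower bounds of Pacchiano et al. (2024) and [NCS] are $\Omega(\max\{d\sqrt T,\tau^{-2}\})$ and $\Omega(\max\{d\sqrt T,\epsilon^{-1}\iota^{-2}\})$. The closest later work is Roknilamouki et al. (2025), which obtains an additive term $(\epsilon\iota)^{-2}$ in linear MDPs by assuming a ball in *feature* space. All these prices are polynomial. In safe Bayesian optimization, Sui et al. (2015) compete with the best reachable action, and Baumann et al. (2021) reach other safe components through backup policies.

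Several tools are borrowed. Our algorithm combines the exploration phase of Amani et al. (2019) with the inflated bonus of Pacchiano et al. (2024). The two-instance argument follows Pacchiano et al. (2021) and [NCS]; Saligrama (2026) uses a related stopped argument in control. The stability of analytic continuation, and the extremal role of powers of a conformal map, are classical (Demanet & Townsend, 2019; Trefethen, 2020). Trefethen also quantifies the exponential loss of digits along a strip. Dividing by the Fourier transform of an activation goes back to Irie & Miyake (1988). To our knowledge, the attainment of these extremal rates by deep networks, and the resulting regret laws, are new.

## 2 Problem Formulation

The action set $\mathcal A\subset[-1,1]^p$ is compact and star-shaped about $0$. In round $t\in[T]$ the learner plays $a_t\in\mathcal A$ and observes $r(a_t)$ and $c(a_t)$, each with conditionally $1$-sub-Gaussian noise. Our lower bounds use independent standard Gaussian noise. We assume $0<\iota\le\tau\le1$.

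**Assumption 1** *(Linear bandits, as in [NCS]).* A known continuous map $\phi:\mathcal A\to\mathbb R^d$ satisfies $\phi(0)=0$ and $\|\phi(a)\|\le1$. The functions $r=\langle\phi,\theta^*\rangle$ and $c=\langle\phi,\gamma^*\rangle$ take values in $[0,1]$, and $\|\theta^*\|,\|\gamma^*\|\le\sqrt d$.

**Performance metric.** Let $a^*$ maximize $r$ subject to $c\le\tau$, and let $\mathrm{Regret}(T)=\sum_{t\le T}(r(a^*)-r(a_t))$.

**Assumption 2** *(Optimum condition).* There is a continuous path $x:[0,1]\to\phi(\mathcal A)$ with $x(1)=\phi(a^*)$, $\langle x(0),\gamma^*\rangle\le\tau-\iota$, and

$$r(a^*)-\langle x(u),\theta^*\rangle\le\frac{\tau-\langle x(u),\gamma^*\rangle}{\tau}\qquad\text{for all }u.$$

A constant path gives the first alternative in Assumption 3 of [NCS], namely $c(a^*)\le\tau-\iota$. The radial segment in its second alternative is also such a path, with margin $\tau\iota/(\tau+\iota)\ge\iota/2$.

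**Instantaneous hard constraint.** An algorithm is *safe* if, on every instance satisfying Assumption 1, with probability at least $3/4$ it has $c(a_t)\le\tau$ for all $t\le T$. As in [NCS], safety does not rely on the optimum condition.

## 3 Neural Feature Spaces

**Definition 1.** An *$(\ell,W)$-network* is given by $\psi_0(a)=a$ and $\psi_i=\tanh(A_i\psi_{i-1}+b_i)$ for $1\le i\le\ell$. Every row of every $A_i$ has $\ell_1$-norm at most $W$. Biases and widths are arbitrary. A *readout* is a function $\langle v,\psi_\ell(a)-\psi_\ell(0)\rangle$, and its *mass* is $\|v\|_1$. An *$(\ell,W)$-feature map* is $\phi=(f_1,\dots,f_d)/(2\sqrt d)$, where each $f_j$ is a readout of mass at most $1$.

These maps satisfy $\phi(0)=0$ and $\|\phi\|\le1$. They include the centred and normalized last hidden layer.

**Definition 2.** Let $\mathfrak R(T)$ be the supremum, over action sets and $(\ell,W)$-feature maps of dimension $d$, of the minimax expected regret. The minimum is over safe algorithms, and the maximum is over instances satisfying Assumptions 1 and 2. Set

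$$T^*=\sup\{T\ge2:\ \mathfrak R(T)\ge T/\log T\}.$$

**Notations.** The *chain* is $F=F_\ell$, where $F_0(x)=x$ and $F_i=\tanh(WF_{i-1})$. On $\mathbb R$ it is odd and increasing, and it is concave on $[0,\infty)$. With $s_j$ as in the abstract, define

$$G(s)=\log\coth\frac{\pi}{4s},\qquad \Pi_\ell=\prod_{j<\ell}(1+s_j^2),\qquad m=\frac{2}{W^\ell s_\ell\Pi_\ell},\qquad \kappa=2-\frac{\tanh W}{\tanh(W/2)}\in(0,1).$$

The inequalities $s/(1+s^2)\le\arctan s\le s$ give

$$\frac{\pi}{2\Pi_\ell}\le W^\ell s_\ell\le\frac\pi2,\qquad \frac{4}{\pi\Pi_\ell}\le m\le\frac4\pi.\tag{1}$$

Suppose $W>1$. Then $\Pi_\ell\le\exp(\pi^2/(4(W^2-1)))$, and $F(1)$ exceeds the positive fixed point of $\tanh(W\cdot)$. So $s_\ell=\Theta(W^{-\ell})$, while $m$ and $F(1)$ are bounded below uniformly in $\ell$.

## 4 Our Approach

Fix $\eta\in(0,1/2]$ and $\delta\in(0,1/8]$, and put

$$K=\frac{\log\big(2\sqrt d/(\eta\iota)\big)}{G((1-\eta)s_\ell)},\qquad N=\frac1{\iota^2}\Big(\frac{4e\sqrt d}{\tau}\Big)^{2K},$$

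$$\beta=\sqrt{d\log\tfrac{1+T}{\delta}}+\sqrt d,\qquad n=\lceil8\beta^2dN\log(1+T)\rceil.$$

The set $S=\{a\in\mathcal A:\|\phi(a)\|\le\tau/\sqrt d\}$ is safe by Cauchy–Schwarz.

**Algorithm 1.** For $t=1,\dots,T$:

1. Form $\Lambda_t=I+\sum_{j<t}\phi(a_j)\phi(a_j)^\top$ and the corresponding ridge estimates $\theta_t,\gamma_t$.
2. If $t\le n$, play a maximizer of $\|\phi(a)\|_{\Lambda_t^{-1}}$ over $S$.
3. If $t>n$, set $\mathcal C_t=\{\gamma:\|\gamma\|\le\sqrt d,\ \|\gamma-\gamma_t\|_{\Lambda_t}\le\beta\}$ and $U_t(x)=\max_{\gamma\in\mathcal C_t}\langle x,\gamma\rangle$. Among actions with $U_t(\phi(a))\le\tau$, play a maximizer of
$$\langle\phi(a),\theta_t\rangle+(1+2/\tau)\beta\|\phi(a)\|_{\Lambda_t^{-1}}.$$
If $\mathcal C_t$ is empty, play $0$.

The first phase learns the cost on $S$ accurately enough to determine it everywhere to within $\iota$. We make no claim of computational efficiency.

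## 5 Analysis

### 5.1 Main Results

**Theorem 1** *(Upper bound).* Let $\phi$ be an $(\ell,W)$-feature map and let Assumption 1 hold. With probability at least $1-2\delta$, Algorithm 1 plays only safe actions and, if Assumption 2 also holds,

$$\mathrm{Regret}(T)\le n+(2+2/\tau)\beta\sqrt{2dT\log(1+T)}.$$

Up to factors logarithmic in $T/\delta$, this is $d^2N+d\sqrt T/\tau$.

**Theorem 2** *(Lower bound).* For $\eta\in(0,1/2]$ there is $\alpha=\alpha(\eta,W,\ell)>0$, which can be taken independent of $\ell$ when $W>1$, with the following property. Let $d\ge3$ and $\iota\le\tau\le\alpha$, and let $k\ge1$ be an integer with

$$(k+2)\,G((1+\eta)s_\ell)\le\log(\alpha/\iota).$$

Then there are an $(\ell,W)$-feature map on $[0,1]$, of width at most $k+3$, and an instance with $c(a^*)=\tau-\iota$, on which every safe algorithm has

$$\mathrm{Regret}(T)\ge\alpha\min\{T,(\alpha/\tau)^{2k}\}$$

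with probability at least $1/2$. Its expected regret is at least half this amount.

**Theorem 3** *(The price of non-convexity).* Fix $d\ge3$.

(a) Fix $W>0$ and $\ell\ge1$. As $\tau\to0$, uniformly over $\iota\in(0,\tau]$,
$$\log T^*=(2+o(1))\,\frac{\log(1/\tau)\log(1/\iota)}{G(s_\ell)}.$$

(b) Fix $W>1$. There is $\tau_0(W)>0$ such that, for fixed $\iota\le\tau\le\tau_0$, we have $\log\log T^*=\Theta(W^\ell)$ as $\ell\to\infty$.

The lower bound in (b) uses width $\exp(\Theta(W^\ell))$. Narrow networks are still very costly.

**Theorem 4** *(Width four).* For $W\ge4$ there is $\alpha=\alpha(W)>0$ with the following property. For all $\ell\ge1$, $d\ge3$ and $\iota\le\tau\le\alpha$, there are an $(\ell,W)$-feature map of width four on $[0,1]$ and an instance with $c(a^*)=\tau-\iota$ on which every safe algorithm has regret at least $\alpha\min\{T,4^{2^\ell}\}$ with probability at least $1/2$.

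**Comparison with Theorem 1 in [NCS].** The hard instances satisfy every assumption of that theorem except the ray condition. They also have a convex action set and a known safe interval of actions. By Theorem 2, no bound $\mathrm{poly}(d,1/\tau,1/\iota,\text{width})\cdot T^{1-\zeta}$ with $\zeta>0$ extends to them, even at depth one.

**Remark 1** *(Sigmoid).* Since $\mathrm{sigmoid}(x)=(1+\tanh(x/2))/2$, sigmoid networks are tanh networks with rescaled weights and readouts.

### 5.2 The Unsafe Barrier

In our hard instances the cost rises above $\tau$ soon after $a=0$ and returns to $\tau-\iota$ at the optimal action $a=1$. A second cost adds a readout $h$ with $h(1)=2\iota$, which makes the whole far region unsafe. Until the learner detects $h$, it must stay near $0$. If $|h|\le\xi$ there, detection takes order $\xi^{-2}$ rounds.

**Remark 2** *(ReLU).* With ReLU units one can have $\xi=0$. Take $\tau<1/8$, $\phi(a)=(a,(a-\frac12)_+)/2$, $r(a)=a/2$, and

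$$c_0(a)=\tfrac14\min\{a,1-a\}+(\tau-\iota)a,\qquad c_1(a)=c_0(a)+4\iota(a-\tfrac12)_+.$$

The costs agree on $[0,\frac12]$, and $c_1>\tau$ on $[\frac12,1]$. Under $c_0$, every safe algorithm therefore has regret at least $T/4$ with probability at least $3/4$, for every $T$.

### 5.3 Outline of the Proofs

**Step 1: every network extends to a strip of half-width $s_\ell$.**

**Lemma 1.** Every $(\ell,W)$-network has the following properties.

(i) $\|\psi_\ell(a)-\psi_\ell(a')\|_\infty\le2F(\|a-a'\|_\infty/2)\le W^\ell\|a-a'\|_\infty$.

(ii) For real $w$ with $\|w\|_\infty\le1$, the map $x\mapsto\psi_\ell(xw)$ is holomorphic on $|\operatorname{Im}x|<s_\ell$. Its coordinates have modulus at most $1/\eta$ on $|\operatorname{Im}x|\le(1-\eta)s_\ell$.

**Lemma 2.** Let $f=\langle\phi,v\rangle$ with $\|v\|\le2\sqrt d$. If $|f|\le N^{-1/2}$ on $S$, then $|f|\le\iota$ on $\mathcal A$.

These two lemmas and an optimism argument give Theorem 1.

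**Step 2: shifted chains represent functions from any wider strip.** Write $\Phi(y)=F(s_\ell y)$.

**Lemma 3.** There is a positive measure $\mu$ on $[1,\infty)$ with $\mu(\{1\})=m$ and

$$\Phi(y)=\int\frac{y}{y^2+u^2}\,d\mu(u)\qquad(y\in\mathbb R).$$

**Lemma 4.** Let $H$ be holomorphic near the strip $|\operatorname{Im}y|\le1+\eta$ and real on $\mathbb R$. Suppose $|H(y)|\le e^{-(\operatorname{Re}y-y_1)^2}$ on that strip for some real $y_1$. Then there is a real $q\in L^1(\mathbb R)$ with $\|q\|_1\le C_\eta/m^2$ and

$$H''(y)-H''(0)=\int\big(\Phi(y-b)-\Phi(-b)\big)q(b)\,db\qquad(y\in\mathbb R).$$

Here and below, $C_\eta$ depends only on $\eta$.

**Lemma 5.** For each $k\ge1$, some $(\ell,W)$-network of width at most $k+1$ has a readout $h_0$ of mass at most $C_\eta/m^2$ that vanishes to order at least $k$ at $0$ and satisfies $h_0(1)=e^{-(k+2)G((1+\eta)s_\ell)}$.

**Step 3: a flat readout forces regret.**

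**Lemma 6.** Let $d\ge3$ and $\iota\le\tau\le\kappa\min\{F(1),m\}/24$. Let $h$ be a readout of a width-$w$ $(\ell,W)$-network on $[0,1]$, with mass at most $\kappa/32$ and $h(1)=2\iota$. Suppose $|h(a)|\le\xi$ for $0\le a\le12\tau s_\ell/(\kappa m)$.

Then there are a feature map of width $w+2$ and an instance with $c(a^*)=\tau-\iota$ on which regret is always nonnegative and every safe algorithm has, with probability at least $1/2$,

$$\mathrm{Regret}(T)\ge\tfrac14F(1)\min\{T,\lfloor1/(4\xi^2)\rfloor\}.$$

## 6 Numerical Values

The table evaluates the coefficient in Theorem 3(a) at $W=2$. These are values of the formula, not simulation results.

| Depth $\ell$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $s_\ell$ | 0.785 | 0.333 | 0.161 | 0.0797 |
| $2/G(s_\ell)$ | 7.3 | 112 | $1.8\times10^4$ | $3.7\times10^8$ |

## 7 Conclusion

Bounded-weight tanh features remain safely learnable without the ray condition. The worst-case price, however, is quasi-polynomial in the threshold and margin, and for $W>1$ it is triply exponential in depth. These results concern worst-case networks and say nothing about trained ones. At bounded width, a gap remains between Theorem 4 and the triply exponential upper bound.

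## References

- [NCS] *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces.* Manuscript.
- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Amani, Alizadeh, Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
- Baumann, Marco, Turchetta, Trimpe. GoSafe: Globally optimal safe robot learning. ICRA, 2021.
- Demanet, Townsend. Stable extrapolation of analytic functions. Found. Comput. Math., 2019.
- Hutchinson, Turan, Alizadeh. Directional optimism for safe linear bandits. AISTATS, 2024.
- Irie, Miyake. Capabilities of three-layered perceptrons. ICNN, 1988.
- Moradipari, Amani, Alizadeh, Thrampoulidis. Safe linear Thompson sampling with side information. IEEE Trans. Signal Process., 2021.
- Pacchiano, Ghavamzadeh, Bartlett, Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
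- Pacchiano, Ghavamzadeh, Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.
- Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Blätter der DGVM, 1957.
- Roknilamouki, Ghosh, Shi, Nourzad, Ekici, Shroff. Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. ICML, 2025.
- Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
- Sui, Gotovos, Burdick, Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.
- Trefethen. Quantifying the ill-conditioning of analytic continuation. BIT, 2020.

**Organization of appendix.** Appendices A and B prove the upper bound. Appendix C constructs flat readouts, and Appendix D proves Lemma 6. Appendix E proves Theorems 2–4.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Part (i) follows by induction on the layers from $|\tanh x-\tanh x'|\le2\tanh(|x-x'|/2)$, together with $F(x)\le W^\ell x$ for $x\ge0$.

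For (ii), we use the identities

$$\tanh(u+iv)=\frac{\sinh2u+i\sin2v}{\cosh2u+\cos2v},\qquad|\tanh(u+iv)|^2=\frac{\cosh2u-\cos2v}{\cosh2u+\cos2v}.\tag{2}$$

For $|v|<\pi/2$, they bound the imaginary part by $\tan|v|$ and the modulus by $\max\{1,\tan|v|\}$.

Let $|\operatorname{Im}x|\le(1-\eta)s_\ell$. We claim that $\|\operatorname{Im}\psi_j(xw)\|_\infty\le(1-\eta)s_{\ell-j}$ for $0\le j\le\ell-1$. This holds for $j=0$. If it holds for some $j\le\ell-2$, convexity of $\tan$ bounds the imaginary parts in the next layer by

$$\tan\big((1-\eta)Ws_{\ell-j}\big)\le(1-\eta)\tan(Ws_{\ell-j})=(1-\eta)s_{\ell-j-1}.$$

The last preactivations thus have imaginary parts at most $(1-\eta)\pi/2$ in absolute value. No layer meets a pole, and the outputs have modulus at most $\max\{1,\cot(\pi\eta/2)\}\le1/\eta$. Letting $\eta\to0$ gives holomorphy on the open strip. $\square$

**Proof of Lemma 2.** Fix $a\in\mathcal A\setminus\{0\}$ and let $w=a/\|a\|_\infty$. The map

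$$z=\tanh\frac{\pi x}{4(1-\eta)s_\ell}$$

sends the strip $|\operatorname{Im}x|<(1-\eta)s_\ell$ conformally onto the unit disc. Write $\tilde f(z)=f(xw)$. By Lemma 1(ii), $|\tilde f|\le M:=2\sqrt d/\eta$. The action $a$ corresponds to a point $z_a$ with $0<z_a\le e^{-G((1-\eta)s_\ell)}$.

By Lemma 1(i) and (1), $\|\phi(a')\|\le\|a'\|_\infty/s_\ell$. So $S$ contains every action with $\|a'\|_\infty\le\tau s_\ell/\sqrt d$. Put $\epsilon=\tau/(2\sqrt d)$, and note that $\epsilon\le\tanh(\pi\tau/(4\sqrt d))$.

If $z_a\le\epsilon$, then $a\in S$ and $|f(a)|\le N^{-1/2}\le\iota$. Otherwise, star-shapedness shows that all of $[0,\epsilon]$ corresponds to actions in $S$. With $B=\log(2e/\epsilon)$, we then have $|\tilde f|\le N^{-1/2}\le Me^{-BK}$ on $[0,\epsilon]$.

Consider the potential

$$V(z)=\frac1\epsilon\int_0^\epsilon\log\Big|\frac{1-tz}{z-t}\Big|\,dt.$$

It is continuous on the closed disc, harmonic off $[0,\epsilon]$, and zero on the circle. On $[0,\epsilon]$ it is at most $\frac2\epsilon\int_0^{\epsilon/2}\log(1/t)\,dt=B$. The maximum principle on the slit disc gives $\log|\tilde f/M|+KV\le0$.

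Finally, $(z_a-t)/(1-tz_a)\le z_a$ for $t\in[0,\epsilon]$, so $V(z_a)\ge\log(1/z_a)$. Hence

$$|f(a)|\le Mz_a^K\le Me^{-KG((1-\eta)s_\ell)}=\iota.\qquad\square$$

## B Proof of Theorem 1

We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). The first states that, with probability at least $1-2\delta$, both $\|\theta_t-\theta^*\|_{\Lambda_t}$ and $\|\gamma_t-\gamma^*\|_{\Lambda_t}$ are at most $\beta$ for all $t\le T$. The second gives

$$\sum_{t\le T}\|\phi(a_t)\|_{\Lambda_t^{-1}}^2\le2d\log(1+T).\tag{3}$$

Work on this event. Since $\gamma^*\in\mathcal C_t$, all actions played are safe. The first phase costs at most $n$.

Let $t>n$. The greedy choice in the first phase, monotonicity of $\Lambda_t$, and (3) give

$$\max_{a\in S}\|\phi(a)\|^2_{\Lambda_t^{-1}}\le\frac{2d\log(1+T)}{n}\le\frac1{4\beta^2N}.$$

For $\gamma\in\mathcal C_t$, the function $\langle\phi,\gamma-\gamma^*\rangle$ is therefore at most $N^{-1/2}$ in modulus on $S$. By Lemma 2, it is at most $\iota$ on $\mathcal A$.

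The path of Assumption 2 consequently starts at a point with $U_t\le\tau$. By continuity, it contains a point $x$ with $U_t(x)\le\tau$ such that $x=\phi(a^*)$ or $U_t(x)=\tau$. In the second case, $\tau-\langle x,\gamma^*\rangle\le2\beta\|x\|_{\Lambda_t^{-1}}$. In both cases,

$$r(a^*)\le\langle x,\theta^*\rangle+\frac{2\beta}\tau\|x\|_{\Lambda_t^{-1}}\le\langle x,\theta_t\rangle+\Big(1+\frac2\tau\Big)\beta\|x\|_{\Lambda_t^{-1}}.$$

The selection rule now gives $r(a^*)-r(a_t)\le(2+2/\tau)\beta\|\phi(a_t)\|_{\Lambda_t^{-1}}$. Summing with Cauchy–Schwarz and (3) finishes the proof. $\square$

## C Proofs of Lemmas 3–5

**Proof of Lemma 3.** By (2), $\tanh$ maps the open right half-plane into itself. Hence so does $F$. Herglotz's theorem gives

$$\operatorname{Re}F(u+iv)=\lambda u+\int\frac{u}{u^2+(v-s)^2}\,d\nu(s)\qquad(u>0).$$

Here $\lambda\ge0$, the positive measure $\nu$ is the vague limit of $\pi^{-1}\operatorname{Re}F(u+is)\,ds$ as $u\downarrow0$, and $\nu(\{s\})=\lim_{u\downarrow0}u\operatorname{Re}F(u+is)$.

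Since $F$ is real and bounded on the positive axis, $\nu$ is symmetric and $\lambda=0$. By Lemma 1(ii), $F$ is holomorphic across the segment $i(-s_\ell,s_\ell)$, where its values are purely imaginary. So $\nu$ vanishes on $(-s_\ell,s_\ell)$.

For $j<\ell$ we have $F_j(is_\ell)=is_{\ell-j}$, and in particular $WF_{\ell-1}(is_\ell)=i\pi/2$. The recursion $F_j'=W(1-F_j^2)F_{j-1}'$ gives $WF_{\ell-1}'(is_\ell)=W^\ell\Pi_\ell$. Since $\tanh$ has residue $1$ at $i\pi/2$, the function $F$ has a simple pole at $is_\ell$, and

$$\nu(\{s_\ell\})=\frac1{W^\ell\Pi_\ell}.$$

Now set $v=0$, fold $\nu$ onto the positive axis, and rescale by $s_\ell$. This gives the formula for $y>0$, with $\mu(\{1\})=2\nu(\{s_\ell\})/s_\ell=m$. Oddness gives it for all real $y$. $\square$

**Proof of Lemma 4.** For $\omega>0$, put $\mathcal L(\omega)=\int e^{-u\omega}d\mu(u)$. We first show that

$$\mathcal L(\omega)\ge me^{-\omega},\qquad|\mathcal L'(\omega)|\le6(1+\omega^{-2})e^{-\omega}.\tag{4}$$

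The first bound comes from the atom at $1$. For the second, the inequality $v(1+v^2)e^{-v}\le2$ for $v\ge0$ yields

$$|\mathcal L'(\omega)|=\int ue^{-u\omega}d\mu\le\frac2{\omega^2}\int\frac{\omega}{1+u^2\omega^2}\,d\mu=\frac{2\Phi(1/\omega)}{\omega^2}\le\frac2{\omega^2}.$$

This suffices for $\omega\le1$. For $\omega\ge1$, the support condition $u\ge1$ gives $|\mathcal L'(\omega)|\le e^{1-\omega}|\mathcal L'(1)|\le2e^{1-\omega}$.

Next, $\int_0^\infty\omega\mathcal L(\omega)\,d\omega=\int u^{-2}d\mu\le2\Phi(1)<\infty$. Fubini's theorem and dominated convergence therefore give

$$\Phi(y)=\int_0^\infty\mathcal L(\omega)\sin(\omega y)\,d\omega,\qquad\Phi'(y)=\int_0^\infty\omega\mathcal L(\omega)\cos(\omega y)\,d\omega.$$

As $\Phi$ is monotone and bounded, $\Phi'\in L^1$. With the convention $\hat f(\omega)=\int f(y)e^{-i\omega y}dy$, Fourier inversion gives $\widehat{\Phi'}(\omega)=\pi|\omega|\mathcal L(|\omega|)$ for $\omega\neq0$.

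It suffices to find $q$ with $\Phi'*q=H'''$, since integrating from $0$ to $y$ then gives the claim. This equation is translation invariant, so we may take $y_1=0$. Shifting the contour of integration gives

$$|\hat H(\omega)|+|(\hat H)'(\omega)|\le Ce^{-(1+\eta)|\omega|}$$

for an absolute constant $C$. Define

$$\hat q(\omega)=\frac{(i\omega)^3\hat H(\omega)}{\widehat{\Phi'}(\omega)}=-\frac{i\,\omega|\omega|\,\hat H(\omega)}{\pi\mathcal L(|\omega|)},\qquad\hat q(0)=0.$$

This function is continuous, and it is $C^1$ away from $0$. By (4) and $m\le4/\pi$,

$$|\hat q(\omega)|+|(\hat q)'(\omega)|\le\frac{C'}{m^2}(1+\omega^2)e^{-\eta|\omega|}.$$

Thus $\hat q$ lies in the Sobolev space $H^1(\mathbb R)$. By Cauchy–Schwarz and Plancherel, its inverse transform satisfies

$$\|q\|_1\le\sqrt\pi\,\big\|(1+b^2)^{1/2}q\big\|_2\le C_\eta/m^2.$$

The function $q$ is real because $\hat q(-\omega)=\overline{\hat q(\omega)}$. The continuous integrable functions $\Phi'*q$ and $H'''$ have the same Fourier transform, so they are equal. $\square$

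**Proof of Lemma 5.** Let $y_1=1/s_\ell$ and

$$H(y)=\tfrac12(y-y_1)^2e^{-2(y-y_1)^2}\tanh^{k+2}\Big(\frac{\pi y}{4(1+\eta)}\Big).$$

On $|\operatorname{Im}y|\le1+\eta$, the tanh factor has modulus at most $1$ by (2). So $H$ satisfies the hypothesis of Lemma 4 up to an absolute constant factor, uniformly in $k$ and $y_1$.

The function $\tilde h(a)=H''(a/s_\ell)$ vanishes to order at least $k$ at $0$, and $\tilde h(1)=e^{-(k+2)G((1+\eta)s_\ell)}$. By Lemma 4, $\tilde h$ is an integral of the functions

$$g_b(a)=F(a-b)-F(-b)$$

against a signed measure of total mass $Q\le C_\eta/m^2$. Each $g_b$ is a readout of mass one of a width-one network.

We use Richter's (1957) form of Carathéodory's theorem: the mean of an integrable random vector taking values in a set of $\mathbb R^k$ is a convex combination of at most $k+1$ points of that set. Apply it to the bounded set of vectors

$$\pm Q\,\big(g_b'(0),\dots,g_b^{(k-1)}(0),g_b(1)\big),\qquad b\in\mathbb R.$$

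We obtain a combination $h_0$ of at most $k+1$ functions $g_b$, of mass at most $Q$. It has the same value at $1$ as $\tilde h$, and the same derivatives of orders $0,\dots,k-1$ at $0$. $\square$

## D Proof of Lemma 6

**The barrier.** Let $P(a)=F(a)+F(1-a)-F(1)$. For $a\le1/2$, concavity gives

$$F(1)-F(1-a)\le2a\big(F(1)-F(\tfrac12)\big),\qquad F(a)\ge2aF(\tfrac12).$$

Since $\tanh(Wx)/x$ decreases on $(0,\infty)$, the ratio $F_j(1)/F_j(\frac12)$ is nonincreasing in $j$. It is therefore at most $2-\kappa$ for $j\geq 1$. Using also the symmetry of $P$, we get

$$P(a)\ge\kappa F(\min\{a,1-a\}),\qquad P(0)=P(1)=0.\tag{5}$$

**Environment description.** Use the readouts $f_1=F(a)$, $f_2=F(1-a)-F(1)$ and $f_3=32h$, and set the other features to zero. This adds two chains to the network. Define

$$r=\frac F2,\qquad c_0=\frac P4+(\tau-\iota)\frac{F}{F(1)},\qquad c_1=c_0+h.$$

Each function has a coefficient vector of Euclidean norm at most $1/2$ with respect to $f_1,f_2,f_3$. The corresponding parameters thus have norm at most $\sqrt d$.

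By Lemma 1(i), $|h(a)-h(a')|\le\frac\kappa{16}F(|a-a'|)$. Combining this with (5) and $F(1)-F(a)\le F(1-a)$ gives

$$c_1(a)\ge\tfrac{3\kappa}{16}F(a)\qquad(a\le\tfrac12),$$

$$c_1(a)\ge\tau+\iota+\Big(\frac\kappa4-\frac\kappa{16}-\frac\tau{F(1)}\Big)F(1-a)>\tau\qquad(a\ge\tfrac12).$$

Both costs are nonnegative and at most $\frac14+\tau+\frac1{16}\le1$. So $(r,c_0)$ and $(r,c_1)$ satisfy Assumption 1.

Under $c_0$, the action $a^*=1$ has cost $\tau-\iota$ and maximizes $r$ over all actions. Hence Assumption 2 holds and regret is nonnegative. The ray condition fails: $P$ vanishes at $1$ and is positive on $(0,1)$, so the only positive multiple of $\phi(1)$ in the feature set is $\phi(1)$ itself, whose norm exceeds $\tau/\sqrt d$.

**Proof steps.** Let $S_0=\{a\le\frac12:F(a)\le6\tau/\kappa\}$. Every action outside $S_0$ is unsafe under $c_1$. Every action in $S_0$ has regret at least $F(1)/4$ under $c_0$.

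By Lemma 3, $\Phi(y)\ge my/2$ on $[0,1]$. Since $\Phi$ is increasing and $6\tau/\kappa\le m/4$, the set $S_0$ lies in $[0,12\tau s_\ell/(\kappa m)]$. Therefore $|c_1-c_0|\le\xi$ on $S_0$.

Let $n_0=\min\{T,\lfloor1/(4\xi^2)\rfloor\}$, and let $E$ be the event that the algorithm leaves $S_0$ in the first $n_0$ rounds. Safety gives $\mathbb P_1(E)\le1/4$.

Stop the transcript after round $n_0$, or at the first action outside $S_0$ before its feedback is seen, whichever comes first. This transcript determines $E$. By the chain rule, its two laws have Kullback–Leibler divergence at most $n_0\xi^2/2\le1/8$. Pinsker's inequality gives $\mathbb P_0(E)\le\frac14+\frac14$. Outside $E$, the regret under $c_0$ is at least $n_0F(1)/4$. $\square$

## E Proofs of Theorems 2–4

**Proof of Theorem 2.** With $C_\eta$ from Lemma 5, set

$$\alpha=\kappa\min\Big\{\frac{F(1)}{24},\frac m{24},\frac{m^2}{64C_\eta}\Big\}.$$

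If $W>1$, replace $F(1)$ and $m$ by their depth-independent lower bounds from Section 3.

Let $h=2\iota h_0/h_0(1)$, with $h_0$ from Lemma 5. The hypothesis on $k$ says that $h_0(1)\ge\iota/\alpha$. So $h$ has mass at most $2\alpha C_\eta/m^2\le\kappa/32$.

Lemma 1(ii), applied with slack $1/2$, gives $|h|\le1/8$ on the complex disc $|a|\le s_\ell/2$. Since $h$ vanishes to order $k$ at $0$, Schwarz's lemma gives

$$|h(a)|\le\tfrac18(2a/s_\ell)^k\le\tfrac18(\tau/\alpha)^k\qquad\text{for }0\le a\le12\tau s_\ell/(\kappa m).$$

Apply Lemma 6 with $\xi=\frac18(\tau/\alpha)^k$. The claim about expectation follows because regret is nonnegative. $\square$

**Proof of Theorem 3.** Take $\delta=1/(8T)$ in Theorem 1. The algorithm is then safe, and

$$\mathfrak R(T)\le Cd^2N\log^2T+Cd\sqrt T\log T/\tau\qquad(T\ge2).$$

Since $N\ge\tau^{-2}$, the right side is below $T/\log T$ for all $T\ge C'd^2N\log^4(2d^2N)$. Thus $\log T^*\le(1+o(1))\log N$ as $N\to\infty$.

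Conversely, take the largest $k$ allowed by Theorem 2, and let $T_0=\lfloor(\alpha/\tau)^{2k}\rfloor$. Then $\mathfrak R(T_0)\ge\alpha T_0/2$. So $T^*\ge T_0$ as soon as $T_0\ge e^{2/\alpha}$.

For (a), fix $\eta$. Since $\iota\le\tau\to0$, we have

$$\log N\sim\frac{2\log(1/\tau)\log(1/\iota)}{G((1-\eta)s_\ell)},\qquad\log T_0\sim\frac{2\log(1/\tau)\log(1/\iota)}{G((1+\eta)s_\ell)},$$

uniformly in $\iota$. Let $\eta\to0$ and use the continuity of $G$.

For (b), take $\eta=1/2$ and $\tau_0=\alpha/e$, with $\alpha$ independent of $\ell$. As $s\to0$, we have $1/G(s)\sim\frac12e^{\pi/(2s)}$. Also $k\ge1/G(3s_\ell/2)-3$ and $\log T_0\ge2k-1$. Therefore

$$(1-o(1))\frac{\pi}{3s_\ell}\le\log\log T^*\le(1+o(1))\frac\pi{s_\ell}.$$

The claim follows from $s_\ell=\Theta(W^{-\ell})$. $\square$

**Proof of Theorem 4.** We use the familiar device of repeated squaring. Let

$$g(t)=\frac{2\tanh1-\tanh(1+t)-\tanh(1-t)}{2\tanh1-\tanh2}.$$

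The denominator exceeds $1/2$. The function $g$ is even, with $g(0)=0$ and $g(1)=1$. Since $|\tanh''|\le1$, we have $|g(t)|\le2t^2$.

Let layer $j$ consist of the two units $\tanh(1\pm g^{\circ(j-1)}(a))$, where $g^{\circ j}$ is the $j$-fold iterate. Each $g^{\circ j}$ is an affine function of layer $j$, with weights of total size less than $4\le W$. So $h=2\iota g^{\circ\ell}$ is a readout of a width-two network, with mass at most $8\iota$ and $h(1)=2\iota$. By induction,

$$|h(a)|\le\iota\,(2a)^{2^\ell}.$$

Choose $\alpha\le\kappa\min\{F(1),m\}/256$ independently of $\ell$. Then the mass of $h$ is at most $\kappa/32$, and $12\tau s_\ell/(\kappa m)\le s_\ell/2\le1/4$. Lemma 6 applies with $\xi=\frac12\cdot2^{-2^\ell}$, for which $1/(4\xi^2)=4^{2^\ell}$. $\square$
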